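# Rational Consensus against Worst-Case Crashes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern and Vilaça showed that no fair consensus protocol is an equilibrium for rational agents who know both the pattern of crash failures and one another's preferences. They recovered an equilibrium by making the failures suitably random. We ask what happens if, instead, the failures are arbitrary and only the preferences are random. We work in their synchronous model, where agents care only about consensus and deviate one at a time. We show that for every full-support prior $\mu$ on the preferences of $n$ agents, and every $f\le n-2$, some fair consensus protocol is an exact Nash equilibrium *for each fixed pattern of at most $f$ crashes*, even if the agents know the pattern in advance. The bound on $f$ is optimal. A single protocol with $2f+2$ rounds works for all exchangeable priors. For independent preferences with rational probabilities at least $\delta$, $\mathrm{poly}(n/\delta)$ rounds suffice, and for small $\delta$, $\Omega(1/(n^2\delta))$ rounds can be necessary. In general, the protocol must be tailored to the prior.

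## 1 Introduction

Consensus protocols are normally expected to work for every pattern of at most $f$ failures. This expectation is hard to meet when the processes are run by agents who care which value is chosen. An agent that receives one of the last messages of a crashing agent can deny having received it, and nobody can prove otherwise.

Halpern and Vilaça [8] turned this observation into an impossibility theorem for *fair* consensus, where a value preferred by $c$ nonfaulty agents must be chosen with probability at least $c/n$. Their adversary picks a *context*, consisting of a failure pattern and a configuration of preferences. They show that every fair protocol has a context in which some agent gains by deviating. They then give a protocol that is an equilibrium on average over contexts, provided that the distribution treats the failures of different agents alike (*uniformity*) and makes it unlikely that crashes cut off information (*reachability*).

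The deviating agent in their impossibility proof knows both halves of the context. Their positive result takes away its knowledge of the failures. What if we take away its knowledge of the other agents' preferences instead? Failures would then be treated in the worst case, as is usual in distributed computing, and preferences as private information, as is usual in mechanism design.

We show that this suffices. Let $\mu$ be a prior on configurations, known to the designer. Call a protocol a *$(\mu,f)$-Nash equilibrium* if, for each pattern of at most $f$ crashes, no agent gains by deviating when preferences are drawn from $\mu$. This applies even to an agent who knows that it is about to crash. Our main result is that, **if $\mu$ has full support, then a fair $(\mu,f)$-Nash equilibrium exists if and only if $f\le n-2$.** The prior may be correlated, and arbitrarily close to a point mass for which the impossibility theorem applies. In particular, if preferences have full support and are independent of the failures, then neither uniformity nor reachability is needed.

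The impossibility theorem survives as a cost in time. Exchangeable priors need only $2f+2$ rounds, but the number of rounds must grow without bound as the prior concentrates on a configuration with a single dissenter. We also show that a lower bound on the probabilities is not enough information for the designer. With binary preferences, no fair protocol works for all priors that give each configuration at least a quarter of its uniform probability.

As far as we know, this question has not been considered before. Bei, Chen, and Zhang [3] allow worst-case crashes, but admit only deviations that never endanger consensus. Clementi et al. [4] study fair consensus in the gossip model, with permanent faults and guarantees that hold with high probability. Afek et al. [1] consider random inputs without failures. Zhang, Shen, and Zhao [10] handle omission failures when $n>2f+1$. Like us, they secret-share the preferences, but they make a randomness assumption on both failures and preferences.

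We borrow several tools. Secret-sharing a common coin and using random numbers as proofs of receipt follow [8], and we authenticate shares in the manner of Rabin and Ben-Or [9]. Our lower bounds refine the message-by-message arguments of [3, 8]. Our protocol for exchangeable priors is in the spirit of impartial division [5]. The general protocol releases an agent's influence gradually, as is done with information in fair computation (see, e.g., [7]). It compensates agents in expectation, as in [2], but uses probability in place of money.

Section 2 gives the model, Section 3 contains the results, and Section 4 discusses their limits.

## 2 Model

We follow [8], but allow any finite set $V$ of at least two values. The set of agents is $N=\{0,\dots,n-1\}$, where $n\ge3$, and $1\le f\le n-1$. Agents communicate in synchronous rounds over reliable private channels. In each round, an agent sends before it receives. Agent $i$ initially knows only its own preference $v_i\in V$, and $v=(v_i)_{i\in N}$ is the *configuration*.

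A *failure pattern* $F$ specifies, for each faulty agent, the round in which it crashes and the agents to which it can send in that round. It sends nothing afterwards. Crashing in round $m+1$ before sending is identified with crashing in round $m$ after sending to everyone. The pattern is fixed before the run and also binds an agent that deviates.

A protocol *solves fair consensus* if the following hold for every $v$ and every $F$ with at most $f$ failures.

- **Agreement, Termination, Integrity:** With probability 1, all nonfaulty agents decide on the same value, and nobody decides twice.
- **Validity:** Any value decided is some agent's preference.
- **Fairness:** A value preferred by $c$ nonfaulty agents is decided with probability at least $c/n$.

Agents *care only about consensus*. Agent $i$, faulty or not, gets utility $\beta_{0i}$ if there is consensus on $v_i$, $\beta_{1i}$ if there is consensus on another value, and $\beta_{2i}$ otherwise, where $\beta_{0i}>\beta_{1i}>\beta_{2i}$. A nonfaulty agent can prevent consensus by deciding $\bot$.

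Let $\mu$ be a distribution on $V^n$. A protocol $\vec\sigma$ is a **$(\mu,f)$-Nash equilibrium** if, for every $F$ with at most $f$ failures, every agent $i$, and every strategy $\sigma_i'$,
$$\mathbb E_{v\sim\mu}\,u_i\big((\sigma_i',\vec\sigma_{-i})\mid F,v\big)\le \mathbb E_{v\sim\mu}\,u_i(\vec\sigma\mid F,v),$$
where $u_i$ denotes expected utility. Note that $\sigma_i'$ may be tailored to $F$.

Requiring this for all $\mu$ gives the $f$-Nash equilibrium of [8]. Requiring it for one $\mu$ amounts to being a $\pi$-Nash equilibrium, in the sense of [8], for every product $\pi$ of $\mu$ and a distribution on patterns with at most $f$ failures.

## 3 Impossibility and Possibility Results

### 3.1 Three impossibility results

**Theorem 1.** *Suppose that $\vec\sigma$ solves fair consensus.*

*(a) If $f=n-1$ and $\mu$ gives positive probability to a non-unanimous configuration, then $\vec\sigma$ is not a $(\mu,f)$-Nash equilibrium.*

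*(b) Let $e$ be a configuration in which exactly one agent dissents from the common preference of the others. If $\vec\sigma$ is a $(\mu,f)$-Nash equilibrium and decides within $R$ rounds when nobody fails, then $\mu(e)\le (n-1)R\,(1-\mu(e))$.*

*(c) If $V=\{0,1\}$, then there is a prior $\mu$ with $\mu(v)\ge2^{-n-2}$ for all $v$ such that $\vec\sigma$ is not a $(\mu,f)$-Nash equilibrium.*

*Proof.* Let $p_F(v,b)$ be the probability that $b$ is decided given $F$ and $v$. Suppose that $F'$ differs from $F$ only in allowing one more message, from $i$ to $j$, in $i$'s crash round. Under $F'$, agent $i$ can bring about the outcome distribution of $F$ by withholding this message, and $j$ can do so by ignoring it. Either can choose to do this only when it prefers $b$. So in equilibrium,
$$\sum_{v:\,v_l=b}\mu(v)\big(p_{F'}(v,b)-p_F(v,b)\big)\ge0\qquad(l\in\{i,j\},\ b\in V).\tag{1}$$

(a) Choose $e$ with $\mu(e)>0$ and agents $i,j$ with $e_i\ne e_j=b$. Let all other agents crash before sending anything. If $i$ does too, then Validity forces $j$ to decide $b$ whenever $v_j=b$. Now restore $i$'s messages one at a time. Messages to crashed agents change nothing, and (1) applies to messages to $j$. So $j$ decides $b$ with probability 1 at $e$, however late $i$ crashes. But if $i$ is nonfaulty, Fairness requires that $j$ decide $e_i$ by some finite round with positive probability. This is a contradiction.

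(b) Let $i$ be the dissenter and $b$ the others' preference. Let $F_0,\dots,F_{(n-1)R}$ be patterns in which only $i$ fails, obtained by restoring its messages of rounds $1,\dots,R$ one at a time. In all of them, Fairness confines $p_{F_t}(v,b)$ to $[c/n,(c+1)/n]$, where $c$ is the number of agents other than $i$ that prefer $b$. Applying (1) to the receiver gives
$$\mu(e)\big(p_{F_{t-1}}(e,b)-p_{F_t}(e,b)\big)\le(1-\mu(e))/n.$$
By Validity, $p_{F_0}(e,b)=1$. By Fairness for the failure-free pattern, $p_{F_{(n-1)R}}(e,b)=1-1/n$. Summing over $t$ proves the claim.

(c) Let $\mu_v$ put mass $3/4$ on $v$ and spread the remaining $1/4$ uniformly over $V^n$. Suppose that $\vec\sigma$ is an equilibrium for every $\mu_v$. Use the chain from (b), with $R$ arbitrary, $e_i=1$, and the other entries of $e$ equal to 0. For one step of the chain, let $\Delta(v)$ be the change in $p(v,1)$, and put
$$s_1=\sum_{v:\,v_i=1}\Delta(v),\qquad s_0=-\sum_{v:\,v_i=0}\Delta(v).$$
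If $v_i=1$, then (1) for the sender and $\mu_v$ gives $\Delta(v)\ge-s_1/(3\cdot2^n)$. Hence $s_1\ge0$ and $\sum_{v:\,v_i=1}|\Delta(v)|\le\frac43s_1$. The symmetric statement holds for $s_0$. Then (1) for the receiver and $\mu_e$ gives
$$\Delta(e)\le\frac{\sum_v|\Delta(v)|}{3\cdot2^n}\le\frac{4(s_0+s_1)}{9\cdot2^n}.$$
Along the chain, $s_0+s_1$ sums to at most $2^n/n$, since each $p(v,1)$ stays in an interval of length $1/n$. So the chain ends with $p(e,1)\le4/(9n)$. Thus, in failure-free runs at $e$, an agent $j\ne i$ decides 1 by round $R$ with probability at most $4/(9n)$. Since $R$ is arbitrary, this contradicts Fairness. ∎

For example, let preferences be binary and independent, and let $\delta\le1/(2n)$. Suppose that one agent prefers 1 with probability $1-\delta$ and each of the others prefers 1 with probability $\delta$. Then (b) gives $R\ge1/(2n^2\delta)$.

### 3.2 Obtaining a $(\mu,f)$-Nash equilibrium

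#### 3.2.1 A naive protocol

Suppose that the agents secret-share their preferences, agree on who took part, and then adopt the preference of a random participant. This is not an equilibrium. If $j$ alone has evidence that $i$ took part, suppressing it raises $j$'s chance of being selected from $1/n$ to $1/(n-1)$.

We could instead give $i$'s chance to a third agent $k$, and disregard whatever $k$ says about $i$. Since $f\le n-2$, we can afford to disregard one agent on any given question. But $j$ may think $k$ more likely than $i$ to share its preference, in which case $j$ must be compensated for helping $i$. We first reduce the problem to one of designing such compensation.

#### 3.2.2 Token schemes

For a function $P:V^n\times V\to\mathbb R$, let $\|P\|=\max|P(v,b)|$, and define the *gains*
$$g_{j,b}(P)=\sum_{v:\,v_j=b}\mu(v)P(v,b).$$
Gains are linear in $P$, and $|g_{j,b}(P)|\le\|P\|$. A statement about $g_j$ is meant to hold for $g_{j,b}$ for all $b$.

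Call $P$ a *rule* if each $P(v,\cdot)$ is a probability distribution. For $C\subseteq N$, a *$C$-rule* depends only on $v_C$ and selects only values occurring in $v_C$. A rule is *truthful* if $P(v,v_j)\ge P((b,v_{-j}),v_j)$ for all $j$, $v$, and $b$. Mixtures of truthful rules are truthful. Let $d_i$ be the truthful rule that always selects $v_i$.

A *token scheme* has finitely many *tokens*. Each token has an *owner*, a *release round* (at least 2), and at most one *bystander*, who is not the owner. All agents other than the bystander are its *carriers*. Every agent owns at least one token.

An agent is *complete* in a set $A$ of tokens if $A$ contains all its tokens. The set $A$ is *admissible* if at least $n-f$ agents are complete and, along with any token, $A$ contains all tokens of the same owner with earlier release rounds. Let $\mathrm{own}(A)$ be the set of owners of tokens in $A$.

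The scheme assigns a rule $P_A$ to each admissible $A$. It is *good for $\mu$* if the following hold.

- **(S1)** $P_A$ is a truthful $\mathrm{own}(A)$-rule.
- **(S2)** $P_A\ge\frac1n\sum_{i\text{ complete}}d_i$ pointwise.
- **(S3)** If $A$ and $A\cup\{\tau\}$ are admissible, then $g_j(P_{A\cup\{\tau\}}-P_A)\ge0$ for every *concerned* agent $j$. Here $j$ is concerned if it owns $\tau$, or if it carries $\tau$ and $A$ contains all of $j$'s tokens released no later than $\tau$.

Given a scheme whose rules take rational values, we define a protocol. Let $r$ be the last release round and $M$ a common denominator of the rules. Choose an integer $q$ such that
$$\tfrac2q\beta_{0i}+\big(1-\tfrac2q\big)\beta_{2i}\le\beta_{1i}\quad\text{for all }i.\tag{2}$$

> **Round 1.** Agent $i$ chooses a uniform $c_i\in\mathbb Z_M$ and, for each of its tokens $\tau$, a uniform $z_\tau\in\{1,\dots,q\}$. Its *secret* $s_i=(v_i,c_i,(z_\tau)_\tau)$ is encoded as an element of a fixed finite field $\mathbb F$ with $|\mathbb F|\ge q$. For each $h\ne i$, it sends $h$ a fresh uniform *key* $(\kappa,\kappa',\kappa'')\in\mathbb F^3$. It gives the *envelope* $E_{ih}=(y,\kappa'y+\kappa'')$, where $y=s_i+\kappa$, to every agent except $h$, itself included.
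>
> **Rounds $2,\dots,r+f$.** Each agent keeps a set of *claims* for each token $\tau$. This is a subset of $\{1,\dots,q\}$, initially empty. The owner inserts $z_\tau$ at the start of the release round. From that round on, the carriers send each other their sets and add what they receive. Early claims, claims from the bystander, and malformed messages are ignored.
>
> **Round $r+f+1$.** The carriers do this once more, now sending to the bystander too, which adds what it receives. Each agent also sends each $h$ its copy of $E_{ih}$, for every $i$ for which it has one.
>
> **Decision.** Let $A$ be the set of tokens for which $h$ has a claim. Agent $h$ checks that $A$ is admissible. For each $i\in\mathrm{own}(A)\setminus\{h\}$, it checks that it has a key and at least one envelope, that all copies of the envelope are identical and match the key, and that $y-\kappa$ encodes a secret. It then checks that each claim equals the corresponding $z_\tau$ in the owner's secret. If a check fails, it decides $\bot$. Otherwise it samples its decision from $P_A(v,\cdot)$ in a fixed way, using the coin $\sum_{i\in\mathrm{own}(A)}c_i \bmod M$.

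**Theorem 2.** *If $f\le n-2$ and the scheme is good for $\mu$, then this protocol solves fair consensus and is a $(\mu,f)$-Nash equilibrium.*

*Proof.* Fix $F$, and first suppose that nobody deviates. One of the rounds $r,\dots,r+f$ has no crash. After that round, the surviving carriers of a token have identical sets. Every token has at least $n-1\ge f+1$ carriers, so it has a nonfaulty one. Hence all agents that decide obtain the same set $A$, which depends only on $F$.

Nonfaulty agents are complete in $A$. If $\tau\in A$, then its owner did not crash before the release round, so its earlier tokens reached a nonfaulty carrier. Thus $A$ is admissible. The owner also finished round 1, so each agent $h$ has its key and gets its envelope from a nonfaulty agent other than $h$. All checks therefore succeed. By (S1) and (S2), the protocol solves fair consensus.

Now fix a deviating agent $j$, and condition on $v_j=b$, where $\mu(v_j=b)>0$. By following the protocol, $j$ gets
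$$u^*=\beta_{1j}+(\beta_{0j}-\beta_{1j})\,\frac{g_{j,b}(P_A)}{\mu(v_j=b)}\ \ge\ \beta_{1j}.$$
We may assume that $j$'s strategy is deterministic. Fix a nonfaulty agent $h\ne j$, and let $A'$ be the set of tokens that $h$ obtains.

*What $j$ knows.* Let $\omega$ consist of the numbers $z_\tau$ of the other agents, the keys they prepare for $j$, and the envelopes $E_{il}$ with $i,l\ne j$, whether or not these are delivered. Everything that $j$ receives before the last round is determined by $\omega$. Hence so are all of $j$'s messages, the set $A'$, and the secret (if any) that $h$ attributes to $j$.

Given the secrets and the slopes $\kappa'$, the envelopes are independent and uniform. So the components of $\omega$ are independent. Moreover, $\omega$ is independent of the tuple consisting of $v$, the coins $c_i$ for $i\neq j$, and the slopes that agents other than $j$ prepare for $h$.

Claims are forwarded regardless of their content, so the routes along which they travel depend only on $F$ and the token. Call a claim sent by $j$ *effective* if it is received, is not ignored, and reaches $h$ along a route that does not return to $j$. For a token $\tau$ not owned by $j$, let $t(\tau)$ be the first round in which a route from the owner reaches $j$, or $\infty$ if there is none. The messages that $j$ sends up to and including round $t(\tau)$ do not depend on $z_\tau$.

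*Guessing and forging do not pay.* Say that $j$ *guesses* if it sends an effective claim for such a token $\tau$ by round $t(\tau)$. Say that $j$ *forges* if, for some $i\in\mathrm{own}(A')\setminus\{j,h\}$, it delivers to $h$ a false copy of $E_{ih}$. Both events are determined by $\omega$. Let $\mathcal E$ be their union.

Conditional on guessing, $j$'s first guess is right with probability $1/q$. Conditional on forging, its first forgery matches the key with probability at most $1/q$, because two distinct envelopes that match a key determine its slope. If $j$ guesses wrongly and does not forge, then $h$ decides $\bot$. So, conditional on $\mathcal E$, agent $h$ decides $\bot$ with probability at least $1-2/q$. By (2), $j$'s expected utility conditional on $\mathcal E$ is at most $\beta_{1j}\le u^*$.

*Other deviations do not pay.* Fix $\omega\notin\mathcal E$. Whenever $j$ sends an effective claim, it would have sent a claim for the same token along the same route had it followed the protocol. So $A'\subseteq A$. We may assume that $A'$ is admissible, since otherwise $h$ decides $\bot$.

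Suppose that $\tau\in A\setminus A'$ is not owned by $j$. Then every route from the owner to $h$ passes through $j$. So $j$ carries $\tau$ and is still able to send after $\tau$'s release round. It follows that $A$ contains all of $j$'s tokens released no later than $\tau$.

Go from $A'$ to $A$ by first adding $j$'s missing tokens and then the others, each group in order of release. All intermediate sets are admissible, and $j$ is concerned at every step. By (S3), $g_{j,b}(P_{A'})\le g_{j,b}(P_A)$.

Unless it decides $\bot$, agent $h$ applies $P_{A'}$ to the true preferences of the agents other than $j$ and, if $j\in\mathrm{own}(A')$, a value for $j$ determined by $\omega$. Its coin includes $c_h$, so is uniform given $\omega$ and $v$. By truthfulness, $h$ decides $b$ with probability at most $g_{j,b}(P_{A'})/\mu(v_j=b)$. Again $j$ gets at most $u^*$. ∎

#### 3.2.3 Exchangeable priors

A prior is *exchangeable* if it is invariant under permutations of the agents. For such priors no compensation is needed.

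**Theorem 3.** *If $f\le n-2$, there is a fair consensus protocol with $2f+2$ rounds that is a $(\mu,f)$-Nash equilibrium for every exchangeable $\mu$.*

*Proof.* For $i\ne k$ and $1\le t\le f$, let token $(i,t,k)$ have owner $i$, release round $t+1$, and bystander $k$. For each shift $s\in\mathbb Z_n$, hold a tournament among the agents $i_t=s+t \bmod n$, for $1\le t\le f+1$. The first champion is $i_{f+1}$. For $t=f,\dots,1$, agent $i_t$ replaces the current champion $k$ if $(i_t,t,k)\in A$. Let $P_A$ be the average over $s$ of $d_w$, where $w$ is the last champion.

If the first champion is never replaced, then none of $i_1,\dots,i_f$ is complete, so $i_{f+1}$ is. Thus $w\in\mathrm{own}(A)$ in all cases, giving (S1). A complete agent wins the tournament in which it is $i_1$, giving (S2).

By exchangeability, $g_{j,b}(d_k)$ is the same for all $k\ne j$, and it is at most $g_{j,b}(d_j)$. For (S3), it therefore suffices to show that a concerned agent $j=i_t$ that wins under $A$ also wins under $A\cup\{\tau\}$.

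The tokens that could unseat $j$ have bystander $j$, so $\tau$ is not one of them. It remains to see that $j$ still becomes champion. This is clear unless $\tau$ changes the champion that $j$ faces. In that case $\tau$ belongs to another agent and is released after round $t+1$. Since $j$ is concerned, $A$ then contains $(j,t,k)$ for every $k\neq j$, so $j$ defeats any champion. Now apply Theorem 2 with $r=f+1$. ∎

#### 3.2.4 General priors

**Theorem 4.** *Let $f\le n-2$.*

*(a) If $\mu_{\min}=\min_v\mu(v)>0$, then there is a fair consensus protocol with $(n/\mu_{\min})^{O(n)}$ rounds that is a $(\nu,f)$-Nash equilibrium for all $\nu$ in a neighborhood of $\mu$.*

*(b) If preferences are independent under $\mu$ and each probability $\mu(v_i=b)$ is rational and at least $\delta>0$, then there is a fair consensus protocol with $O((n/\delta)^{14})$ rounds that is a $(\mu,f)$-Nash equilibrium.*

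The plan is to let each agent's chance of being selected grow in many small steps. At each step the carriers are paid, at the bystander's expense, slightly more than the step could cost them. The role of bystander rotates, so the payments cancel over each cycle. Payments are made by shifting probability between values. This requires slack in the rules, and Validity leaves none at the start while Fairness leaves none at the end. We therefore need separate stages that create and remove the slack.

We first list the ingredients. A *$C$-perturbation* is a function $Z:V^n\times V\to\mathbb R$ that depends on $v$ only through $v_C$, such that $Z(v,\cdot)$ sums to zero and vanishes on values not occurring in $v_C$. A *kit for $\mu$* has parameters $\alpha,\gamma,\rho\in(0,1]$ and $\eta=\alpha/(8n^2)$, and satisfies the following.

- **(K0)** $g_i(d_i-d_k)\ge\alpha$ for $i\ne k$.
- **(K1)** For $|C|\ge3$ and $l\in C$, there is a $C$-perturbation $Z_{C,l}$ with $\|Z_{C,l}\|\le1/\alpha$, $g_l(Z_{C,l})=1$, and $g_j(Z_{C,l})=0$ for $j\in C\setminus\{l\}$.
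- **(K2)** For $B\ne\emptyset$ and $k\notin B$, there is a mixture $G_{k,B}$ of truthful $(B\cup\{k\})$-rules, with weight at least $1-\eta$ on $d_k$ and at least $\gamma$ on $d_l$ for each $l\in B$. Also, $g_j(G_{k,B\cup\{i\}}-G_{k,B})\ge0$ for $i\notin B\cup\{k\}$ and $j\in B\cup\{i\}$.
- **(K3)** For $|C|\ge2$, there is a $C$-perturbation $Q_C$ with $\|Q_C\|\le\gamma/(8n^2)$. Also, $g_j(Q_{C\cup\{i\}}-Q_C)\ge\rho$ for $i\notin C$ and $j\in C\cup\{i\}$.
- **(K4)** For distinct $i,k\in C$, there is a $C$-rule $J_{C,i,k}$ that always selects $v_k$ with probability at least $\eta$, such that $g_j(d_i-J_{C,i,k})\ge0$ for $j\in C\setminus\{k\}$.

These conditions imply that $\gamma\le\eta$ and $\rho\le\gamma/(4n^2)$. Put $\varepsilon=\rho/(8n^2)$ and $L=\lceil2n^2/(\alpha\varepsilon\eta)\rceil$.

**Lemma 1.** *Let $f\le n-2$. A kit for $\mu$ yields a scheme that is good for $\mu$, with last release round $O(nL)$. If the kit is rational, so are the rules.*

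*Proof.* Each agent $i$ releases one token per round, starting in round 2, in this order:

1. $n$ *entry* tokens, labeled $0,\dots,n-1$;
2. one *registration* token, with no label;
3. $nL$ *growth* tokens, labeled $0,\dots,n-1$ cyclically;
4. $n$ *exit* tokens, labeled $0,\dots,n-1$.

A token of $i$ labeled $k\ne i$ has bystander $k$. Its other tokens have no bystander.

Fix an admissible $A$, and define the following.

- $B_k$ is the set of agents other than $k$ whose entry token labeled $k$ is in $A$.
- $C$ is the set of agents whose registration token is in $A$.
- $m_i$ is the number of $i$'s growth tokens in $A$, $x_i=m_i/(nL)$, and $x=\sum_ix_i$.
- For $i\in C$, $U_i$ is the set of $k\in C\setminus\{i\}$ such that $i$'s exit token labeled $k$ is not in $A$.

At least two agents are complete, so $B_k\ne\emptyset$, $|C|\ge2$, and $x\ge2$.

Let $\psi_l(m)=m-n\cdot|\{0\le t<m:t\equiv l \pmod n\}|$. This function increases by 1 at each growth token not labeled $l$. It vanishes at $0$ and at $nL$, and $|\psi_l|\le n$. Define
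$$D^0=\sum_{k\in C}\frac{x_k}{x}\,G_{k,B_k},\qquad D=D^0+Q_C,$$
and, for $i\in C$,
$$T_i=d_i+\varepsilon\sum_{k\in U_i}(J_{C,i,k}-d_i),\qquad W_i=\frac2L\sum_{l\in C\setminus\{i\}}\psi_l(m_i)\,Z_{C,l}.$$
We read $W_i$ as 0 unless $0<m_i<nL$. In that range $i$ is not complete, so $|C|\ge3$ and $Z_{C,l}$ is defined. Finally, let
$$P_A=\frac1n\sum_{i\in N}P_i,\qquad P_i=\begin{cases}(1-x_i)D+x_iT_i+W_i&\text{if }i\in C,\\ D&\text{otherwise.}\end{cases}$$
Thus $i$'s share moves from a default rule $D$ to a target $T_i$, and $W_i$ records the payments. Note that $\|T_i-d_i\|\le n\varepsilon\le\eta$ and $\|W_i\|\le2n^2/(\alpha L)\le\varepsilon\eta$.

*(S1) and (S2).* For each $l\in C$ there is a complete agent $k\ne l$, and $l\in B_k$. So $D^0$ has weight at least $\gamma/n$ on $d_l$. Hence $D$ is an $\mathrm{own}(A)$-rule that gives each value in $v_C$ probability at least $\gamma/(2n)\ge\varepsilon\eta$.

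Each $T_i$ is a $C$-rule. If $W_i\ne0$, then $U_i=C\setminus\{i\}$, so $T_i$ also gives each value in $v_C$ probability at least $\varepsilon\eta$. Thus every $P_i$ is an $\mathrm{own}(A)$-rule. If $i$ is complete, then $P_i=d_i$, which gives (S2).

For truthfulness, let $P^0=\frac1n\sum_i\big((1-x_i)D^0+x_id_i\big)$. This is a mixture of truthful rules with weight at least $\gamma/n^2$ on $d_l$ for each $l\in C$. So under $P^0$, a false report by $l\in C$ lowers the probability of its preference by at least $\gamma/n^2$. The difference $P_A-P^0$ depends only on $v_C$, and
$$\|P_A-P^0\|\le\frac{\gamma}{8n^2}+n\varepsilon+\varepsilon\eta\le\frac{\gamma}{4n^2}.$$
Hence $P_A$ is truthful.

*(S3).* We have
$$nP_A=(n-x)D+\sum_{k\in C}(x_kT_k+W_k).$$
Add a token of $i$, let $\Delta$ be the resulting change in $nP_A$, and let $j$ be concerned. In what follows, all quantities refer to the set before the addition.

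1. *An entry token labeled $k$.* If $k=i$ or $x_k=0$, then $\Delta=0$. Otherwise $\Delta$ is a positive multiple of $G_{k,B_k\cup\{i\}}-G_{k,B_k}$. Since $j$ is concerned, $j\in B_k\cup\{i\}$, and (K2) applies.

2. *The registration token.* Here $j\in C\cup\{i\}$, $n-x\ge1$, and $D^0$ is unchanged. By (K3), the term $(n-x)D$ gains at least $\rho$ for $j$. The remaining sum changes by at most $n(2n\varepsilon+2\varepsilon\eta)\le\rho/2$ in norm. So $g_j(\Delta)>0$.

3. *A growth token.* Put $\lambda=1/(nL)$, and let $W_i'$ be the new value of $W_i$. Then
$$\Delta=\lambda(T_i-D)+\lambda\,\frac{n-x-\lambda}{x+\lambda}\,(G_{i,B_i}-D^0)+(W_i'-W_i).$$
If $j\ne i$, then $j\in C$ and the token is not labeled $j$. By (K1), $g_j(W_i'-W_i)=2/L=2n\lambda$. The first two terms have total norm at most $(1+n/2)\lambda$, so $g_j(\Delta)>0$.

   If $j=i$, then $g_i(W_i'-W_i)=0$. Now $g_i(d_i-P)\ge0$ for every rule $P$, and $D^0$ has weight at least $1/(2n)$ on $d_k$ for some complete $k\ne i$. So (K0) gives $g_i(d_i-D^0)\ge\alpha/(2n)$. Each of $T_i-d_i$, $G_{i,B_i}-d_i$, and $Q_C$ has norm at most $\eta$. Hence $g_i(T_i-D)$ and $g_i(G_{i,B_i}-D^0)$ are both at least $\alpha/(2n)-2\eta>0$. Again $g_j(\Delta)>0$.

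4. *An exit token labeled $k$.* If $k\notin C\setminus\{i\}$, then $\Delta=0$. Otherwise $\Delta=\varepsilon(d_i-J_{C,i,k})$ and $j\in C\setminus\{k\}$, so (K4) applies. ∎

*Proof of Theorem 4(a).* Fix a rational $\alpha\in[\mu_{\min}/2,\mu_{\min})$, and put $\theta=\alpha/4$, $\gamma=\eta^n$, and $\rho=\eta^{2n}$. Condition (K0) holds because $g_{i,b}(d_i-d_k)=\mu(v_i=b,\,v_k\ne b)$.

*(K1).* Let $\mu_C$ be the marginal of $\mu$ on $C$. For each pair $\{b,b'\}$ of distinct values, fix some $y\in\{b,b'\}^{C\setminus\{l\}}$ in which both values occur. Write $(b,y)$ for the extension of $y$ in which $l$ prefers $b$. Define a perturbation as follows:

- when $v_C=(b,y)$, move mass $1/\mu_C(b,y)$ from $b'$ to $b$;
- when $v_C=(b',y)$, move mass $1/\mu_C(b',y)$ from $b$ to $b'$.

This gives $g_{l,b}=g_{l,b'}=1$, and $l$'s other gains are 0. Every other member of $C$ has the same preference in both cases, so its gains cancel. Let $Z_{C,l}$ be the sum over all pairs, divided by $|V|-1$. Different pairs affect different configurations, so $\|Z_{C,l}\|\le1/\min\mu_C\le1/\alpha$.

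*(K2).* Let $O_{k,B}$ select the common preference of $B$ if there is one, and $v_k$ otherwise. This rule is truthful. That is clear for $k$. A member of $B$ that lies gets its preference only if $k$ shares it, in which case it also gets it by telling the truth.

Compared with $d_k$, the rule $O_{k,B}$ never hurts a member $j$ of $B$, and it helps $j$ when $B$ is unanimous and $k$ disagrees. So $g_j(O_{k,B}-d_k)\ge\alpha$. Put
$$H_{k,B}=(1-\theta)O_{k,B}+\frac{\theta}{|B|}\sum_{l\in B}d_l,\qquad G_{k,B}=d_k+\eta^{\,n-|B|}(H_{k,B}-d_k).$$
For $j\in B$ we have $g_j(H_{k,B}-d_k)\ge(1-\theta)\alpha-\theta\ge\alpha/2$. The weight of $d_k$ in $G_{k,B}$ is at least $1-\eta$, and that of $d_l$, for $l\in B$, is at least $\eta^{n-1}\theta/n\ge\gamma$. Adding $i$ to $B$ gains at least $\eta^{\,n-|B|-1}(\alpha/2-\eta)>0$ for each $j\in B\cup\{i\}$.

*(K3).* Let $Q_C=0$ if $|C|=2$, and $Q_C=\eta^{\,2n+2-|C|}\sum_{l\in C}Z_{C,l}$ otherwise. Then $\|Q_C\|\le\eta^{n+2}n/\alpha\le\gamma/(8n^2)$. Adding $i$ to $C$ gains at least $\eta^{\,2n+1-|C|}(1-\eta n/\alpha)\ge\rho$ for each $j\in C\cup\{i\}$.

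*(K4).* Let $J^0$ select $v_k$ if the agents in $C\setminus\{k\}$ agree, and $v_i$ otherwise. It differs from $d_i$ only by siding with $k$ against all other members of $C$. So $g_j(d_i-J^0)\ge\alpha$ for $j\in C\setminus\{k\}$. Let $J_{C,i,k}=(1-\theta)J^0+\theta d_k$. Then $g_j(d_i-J_{C,i,k})\ge\alpha/2$, and $\theta\ge\eta$.

It remains to make the rules rational. The prior enters the construction only through the $Z_{C,l}$, and does so continuously. With this kit, each step in the proof of (S3) either leaves the rule unchanged, whatever the prior, or gives every concerned agent a strictly positive gain. There are finitely many such steps. So if we build the scheme from a rational prior $\mu'\ge\alpha$ sufficiently close to $\mu$, it is good for all $\nu$ in a neighborhood of $\mu$. Since $L=(n/\mu_{\min})^{O(n)}$, Theorem 2 completes the proof. ∎

*Proof of Theorem 4(b).* Let $\mu_i$ be the distribution of $v_i$. We may take $\delta=\min_{i,b}\mu_i(b)$. Put $\alpha=\delta^3$, $\gamma=\eta\delta^2/n$, and $\rho=\alpha\gamma/(8n^4)$. Condition (K0) holds as before.

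Say that $Z$ is *centered* if $\sum_v\mu(v)Z(v,b)=0$ for all $b$. By independence, if $Z$ is centered and does not depend on $v_j$, then $g_j(Z)=0$.

For (K1), apply the construction in (a) to a three-element subset of $C$ containing $l$. The result is centered and has norm at most $\delta^{-3}$. It therefore has gain 0 for every agent other than $l$, inside or outside $C$. Consequently, (K3) holds with $Q_C=\rho|C|\sum_{l\in C}Z_{C,l}$ for $|C|\ge3$ and $Q_C=0$ for $|C|=2$.

Next, let
$$Y_{i,k}=\frac{\delta^2\,(d_i-d_k)}{\mu_i(v_i)\,\mu_k(v_k)}.$$
This function is centered, so $g_j(Y_{i,k})=0$ for $j\notin\{i,k\}$. Also $g_i(Y_{i,k})\ge0$. The rule $d_k+Y_{i,k}$ is a mixture of $d_i$, with weight $\delta^2$, and another $\{i,k\}$-rule. Every $\{i,k\}$-rule is truthful: if the two agents agree, the truth gets their preference with certainty, and if they disagree, a lie never gets the liar's preference. So (K2) and (K4) hold with
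$$G_{k,B}=d_k+\frac\eta n\sum_{i\in B}Y_{i,k},\qquad J_{C,i,k}=d_i+Y_{k,i}=d_i-Y_{i,k}.$$
This kit is rational, and $nL=O((n/\delta)^{14})$. Apply Lemma 1 and Theorem 2. ∎

## 4 Discussion

Theorems 1(a) and 4(a) settle the question for priors with full support. If two agents are sure to survive, then any such prior permits a fair equilibrium against worst-case crashes. If only one is, then none does. For fixed $n$ and independent binary preferences with rational probabilities at least $\delta$, Theorems 1(b) and 4(b) show that the worst-case number of rounds is $\delta^{-\Theta(1)}$ as $\delta\to0$. We have not tried to optimize the exponent.

Our assumptions are incomparable with those of [8]. We need no distribution on failures, but the failure pattern cannot be chosen as an arbitrary function of the preferences, or the impossibility theorem of [8] would apply. Theorem 4(a) does tolerate a slight dependence, since the conditional prior given $F$ may be any $\nu$ near $\mu$.

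Our protocols also ask more of the designer. The message length depends on the utilities through (2), and the protocols of Theorem 4 depend on the prior. Theorem 1(c) shows that the latter dependence cannot be removed in general.

Finally, we have considered only deviations by a single agent, and we rely on the threat of deciding $\bot$. We do not know whether the results extend to coalitions or to sequential equilibrium. It would also be interesting to characterize the priors without full support for which a fair equilibrium exists.
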